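# Local Error Bounds with the Optimal Decay Rate for Subgraph Detection in Interdependent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantee for block-structured subgraph detection bounds the total error over $K$ networks by the total noise, so what it says about any one network deteriorates as $K$ grows. We prove a local guarantee. For every restricted convexity constant $\delta<1$ and every $\lambda\ge0$ with $\delta\cosh\lambda<1$, a nearly-linear-time algorithm estimates each block with an error in which noise at distance $d$ is discounted by $e^{-\lambda d}$. It uses approximate projections with arbitrary constant factors. No estimator achieves a larger range of $\lambda$, and our weighted error bound is optimal up to a factor that depends only on the projections. When each network interacts with at most $\Delta$ others, we determine exactly when $\ell_p$ error bounds independent of $K$ exist. For the worst block, the condition is $\delta<2\sqrt{\Delta-1}/\Delta$.

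**Index Terms:** subgraph detection, structured sparsity, interdependent networks, locality

## I. Introduction

Outbreaks, traffic jams and other anomalies are often sought in several coupled networks at once. Examples are the snapshots of a temporal network and the communities of a large graph. Jie, Wang, Chen, Li and Wu [1] model this task as minimizing a cost $F(x^1,\dots,x^K)$ with a topological constraint on the support of each block $x^k$. Their main theorem states that, under weak restricted strong convexity (WRSC) with constant $\delta$, their algorithm GBGP satisfies

$$\|x^{(i+1)}-x^*\|\le\alpha\|x^{(i)}-x^*\|+\beta\|\nabla_IF(x^*)\|,\qquad \alpha=\frac{1+c_T}{1-\delta}\sqrt{1-\eta^2}.\tag{1}$$

Here $c_H\le1\le c_T$ are the approximation factors of the projections, $\eta=c_H(1-\delta)-\delta>0$, and $I$ maximizes the noise term among the sets on which WRSC is assumed.

The noise term in (1) collects contributions from all networks. With equal noise in every snapshot, the resulting bound for one snapshot grows like $\sqrt K$. One corrupted snapshot makes the bound useless for all the others. Also, $\eta\le1-2\delta$ gives $\alpha\ge4\sqrt{\delta/(1-\delta)}$, so (1) contracts only if $\delta<1/17$.

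This paper replaces (1) by a contraction that holds simultaneously in all slowly varying weighted norms. It makes three contributions.

- **A local guarantee at every condition number.** We give an algorithm, Graph Block-structured Gradient Shrinkage (GBGS), whose error in a block is controlled by the noise near that block (Theorems 1 and 2).
- **Sharp thresholds.** We prove that its range of decay rates is optimal, as is its error constant up to a factor depending on $c_H,c_T$. We also find the exact threshold for $\ell_p$ bounds that are uniform in $K$ (Theorems 3 and 4).
- **Locality under the original hypothesis.** GBGS needs WRSC on supports larger than those of [1], by a factor independent of $K$ and of the network sizes. Under the hypothesis of [1], we show that GBGP with one small change is also local, at a slower rate (Theorem 5).

## II. Methodology

### A. Problem Formulation

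The networks are $\mathbb G^k=(\mathbb V^k,\mathbb E^k)$ for $k=1,\dots,K$, with $N_k=|\mathbb V^k|$ and $N=\sum_kN_k$. A vector $x\in\mathbb R^N$ has blocks $x^k\in\mathbb R^{\mathbb V^k}$. We write $x_S$ for $x$ with its entries outside $S$ set to zero, and $\nabla_SF=(\nabla F)_S$. Unmarked norms are Euclidean or spectral.

Each block has a model $\mathbb M_k$, which is a family of subsets of $\mathbb V^k$. The main example is $\mathbb M(\mathbb G^k,s_k)$, the family of connected sets with at most $s_k$ nodes. A vector $x^*$ is *feasible* if each $\operatorname{supp}(x^{*k})$ lies in some $S_k^*\in\mathbb M_k$. We put $S^*=\bigcup_kS_k^*$. The task is to estimate a feasible $x^*$ from a differentiable cost $F$.

A *dependency graph* of $F$ is a graph on $\{1,\dots,K\}$ such that $\nabla_{x^k}F$ does not depend on $x^j$ when $j\ne k$ are nonadjacent. We take it to be connected, since otherwise the problem splits, and write $d(j,k)$ for its distance. The complete graph always qualifies, so this does not restrict $F$.

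Weights $w_1,\dots,w_K>0$ are *$\lambda$-admissible* if $w_j\le e^\lambda w_k$ for all adjacent $j,k$. For $x\in\mathbb R^N$ and $f\in\mathbb R^K$, define

$$\|x\|_w^2=\sum_kw_k^2\|x^k\|^2,\qquad\|f\|_w^2=\sum_kw_k^2f_k^2,\qquad\|x\|_{2,p}=\big\|(\|x^k\|)_k\big\|_p.$$

### B. Head and Tail Projections

As in [1], each block has maps $H_k$ and $T_k$ from vectors to node sets such that

$$\|y_{H_k(y)}\|\ge c_H\max_{S\in\mathbb M_k}\|y_S\|,\qquad\|y-y_{T_k(y)}\|\le c_T\min_{S\in\mathbb M_k}\|y-y_S\|.$$

Any $0<c_H\le1\le c_T$ are allowed. Let $\mathbb A_k$ be a family that contains $\mathbb M_k$ and all outputs of $H_k$ and $T_k$. The *noise level* of block $k$ is

$$\varepsilon_k=\max_{S\in\mathbb A_k}\|\nabla_SF(x^*)\|.$$

For connected subgraphs, Hegde, Indyk and Schmidt [2] give projections with absolute constants $c_H,c_T$. They return connected sets of $O(s_k)$ nodes in time $O(|\mathbb E^k|\log^3N_k)$. With the output sizes $2s_k$ and $5s_k$ used in [1], [3], one takes $\mathbb A_k=\mathbb M(\mathbb G^k,5s_k)$, and then $\|\varepsilon\|_2$ is at most the noise term of (1).

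### C. Algorithm Details

GBGS takes a gradient step and keeps the result unchanged on the tail projection of the current iterate. The other entries are shrunk according to how often repeated head projections select them. Products and quotients of vectors below are entrywise.

**Algorithm 1: GBGS**, with step size $\tau\xi$, an even integer $m$, and $t$ iterations.

1. Set $x^{(0)}=0$.
2. For $i=0,\dots,t-1$, compute $z=x^{(i)}-\tau\xi\nabla F(x^{(i)})$. In each block, set
$$Q_k=T_k(x^{(i),k}),\qquad x^{(i+1),k}=z^k_{Q_k}+\mathrm{Shrink}_k\big(z^k-z^k_{Q_k}\big).$$
3. Return $\hat x$, where $\hat x^k$ is the restriction of $x^{(t),k}$ to $T_k(x^{(t),k})$.

**Algorithm 2: $\mathrm{Shrink}_k(r)$.**

1. Set the count vector $c^0=0$.
2. For $n=1,\dots,m$, set $\Gamma_n=H_k\big(r/(1+c^{n-1})\big)$ and $c^n=c^{n-1}+\mathbf 1_{\Gamma_n}$.
3. Return
$$u=\sum_{n=1}^m\mu_n\frac{r\,c^n}{1+c^n},\qquad\text{where }\ \mu_n=\frac{\min(n,m+1-n)}{(m/2)(m/2+1)}.$$

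The numbers $\mu_n$ sum to one. The blocks can be processed in parallel. The algorithm is not given the weights or the noise levels.

## III. Theoretical Analysis

**Definition 1 (WRSC).** Let $\xi>0$ and $0<\delta<1$. The cost $F$ is *$(\xi,\delta)$-WRSC on $S$* if all $x,y$ supported in $S$ satisfy

$$\|x-y-\xi\nabla_SF(x)+\xi\nabla_SF(y)\|\le\delta\|x-y\|.$$

It is *WRSC of order $n$* if this holds whenever each $S\cap\mathbb V^k$ lies in a union of $n$ members of $\mathbb A_k$.

The unions need not be connected, and the hypothesis of [1] must be read in the same way. Otherwise two distant nodes could have identical columns in a least-squares design, and no estimator could distinguish them.

Define the condition number and the critical rate by

$$\kappa=\frac{1+\delta}{1-\delta},\qquad\lambda^*=\operatorname{arcosh}\frac1\delta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

For a target rate $0\le\lambda<\lambda^*$, set

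$$\gamma=1-\delta\cosh\lambda,\quad\tau=\frac{\gamma}{4\gamma+2\delta^2\sinh^2\lambda},\quad g=\tau\gamma,\quad\Lambda=\frac{(1+c_T)^2}{c_H^2},\quad m=2\Big\lceil\frac{128\Lambda}{g}\Big\rceil.\tag{2}$$

If $\lambda=(1-\theta)\lambda^*$, then convexity of $\cosh$ gives $\gamma\ge\theta(1-\delta)$. Also $\delta^2\sinh^2\lambda\le1-\delta^2$. Hence $1/g\le8\kappa/\theta^2$, so $m=O(\Lambda\kappa)$ at any fixed fraction of the critical rate. The numerical constants are large and have not been optimized.

**Theorem 1 (Weighted contraction).** *Let $0\le\lambda<\lambda^*$, choose the parameters by (2), and let $F$ be $(\xi,\delta)$-WRSC of order $2m+3$. For every feasible $x^*$ and every $\lambda$-admissible $w$, the iterates of GBGS satisfy*

$$\|x^{(i+1)}-x^*\|_w^2\le\Big(1-\frac g2\Big)\|x^{(i)}-x^*\|_w^2+\frac g2\Big(\frac{23\sqrt\Lambda\,\xi}{\gamma}\|\varepsilon\|_w\Big)^2.$$

**Theorem 2 (Local error and running time).** *In the setting of Theorem 1, let $0<\zeta\le1/2$ and $t=\lceil(4/g)\log((1+c_T)/\zeta)\rceil$. Put*

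$$C_0=\frac{23(1+c_T)^2}{c_H},\qquad f_j=\frac{C_0\,\xi\,\varepsilon_j}{1-\delta\cosh\lambda}+\zeta\|x^{*j}\|.$$

*Then each $\hat x^k$ is supported in one output of $T_k$, and $\|\hat x-x^*\|_w\le\|f\|_w$ for every $\lambda$-admissible $w$. In particular, every block $k$ satisfies*

$$\|\hat x^k-x^{*k}\|\le\Big(\sum_je^{-2\lambda d(j,k)}f_j^2\Big)^{1/2}.\tag{3}$$

*For connected subgraphs, if one gradient costs $T_\nabla$, the running time is*

$$O\Big(\Big[T_\nabla+\frac1g\Big(N+\sum_k|\mathbb E^k|\log^3N_k\Big)\Big]\frac1g\log\frac1\zeta\Big).$$

Constant weights recover a guarantee of the form proved in [1], for every $\delta<1$ and with output subgraphs of the same size. The other weights yield bounds that do not follow from (1).

**Theorem 3 (Bounds uniform in $K$).** *Let $\Delta\ge2$ and $1\le p\le\infty$, and suppose that*

$$\delta\cosh\Big(\Big|\frac12-\frac1p\Big|\log(\Delta-1)\Big)<1.\tag{4}$$

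*There are $\lambda<\lambda^*$ and $C$, depending only on $\delta,\Delta,p,c_H,c_T$, with the following property. In the setting of Theorem 2 with this $\lambda$, if the dependency graph has maximum degree at most $\Delta$, then*

$$\|\hat x-x^*\|_{2,p}\le C\big(\xi\|\varepsilon\|_p+\zeta\|x^*\|_{2,p}\big).$$

For $p=\infty$, condition (4) reads $\delta<2\sqrt{\Delta-1}/\Delta$. For temporal networks $\Delta=2$, so (4) holds for all $p$ and all $\delta<1$.

We next show that these results are sharp. Call $(F,v)$ an *ambiguous pair* if $F$ is a convex quadratic that is $(\xi,\delta)$-WRSC of every order, and $v$ and $-v$ are both feasible with the same noise levels $\varepsilon$. In any seminorm, every estimate computed from $F$ is at distance at least $\|v\|$ from one of $\pm v$. It is then no better than the zero vector. For randomized estimates the same holds in expectation.

**Theorem 4 (Optimality).** *Fix $\xi>0$ and $0<\delta<1$. The networks may be arbitrary, provided that each model contains a nonempty set.*

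*(a) Take any dependency graph, block $k$ and integer $r\ge0$, and any nonnegative $\varepsilon$ supported on the blocks at distance $r$ from $k$. Some ambiguous pair has noise levels $\varepsilon$ and*
$$\|v^k\|\ge(1-e^{-4\lambda^*})\,e^{-\lambda^*r}\,\xi\|\varepsilon\|_2.$$

*(b) For all $\lambda\ge0$ and $C<\sum_{i\ge0}(\delta\cosh\lambda)^i$, there are an ambiguous pair on a path and $\lambda$-admissible weights with $\|v\|_w>C\xi\|\varepsilon\|_w$.*

*(c) If (4) fails, then for every $C$ there is an ambiguous pair on a tree of maximum degree at most $\Delta$ with $\|v\|_{2,p}>C\xi\|\varepsilon\|_p$.*

By (b), the factor $\xi/(1-\delta\cosh\lambda)$ in Theorem 2 is necessary, and no weighted bound uniform in $K$ exists for $\lambda\ge\lambda^*$. By (a), the rate $\lambda^*$ limits the decay on every dependency graph. By (c), condition (4) is exact.

The last theorem uses only the supports needed in [1]. Let $\mathbb U$ consist of the sets that, in each block, lie in the union of one head output, one tail output and one model set. These are the $2s_k+5s_k+s_k=8s_k$ nodes of [1]. Starting from zero, an iteration of GBGP does the following:

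1. It forms $\Omega$ by adding a head projection of the gradient to the current support in each block.
2. It computes the minimizer $b$ of $F$ among vectors supported in $\Omega$.
3. It restricts each $b^k$ to $T_k(b^k)$.

We make one change: the gradient is set to zero on the current support before $H_k$ is applied.

**Theorem 5 (Locality of GBGP).** *Let $F$ be $(\xi,\delta)$-WRSC on all sets in $\mathbb U$. For $\lambda\ge0$, put $\bar\delta=\delta e^\lambda$, and suppose that $\bar\eta=c_H(1-\bar\delta)-\bar\delta>0$. For every feasible $x^*$ and every $\lambda$-admissible $w$, this version of GBGP satisfies*

$$\|x^{(i+1)}-x^*\|_w\le\frac{1+c_T}{1-\bar\delta}\Big[\sqrt{1-\bar\eta^2}\,\|x^{(i)}-x^*\|_w+\Big(1+\frac{\bar\eta(1+c_H)}{\sqrt{1-\bar\eta^2}}\Big)\nu\Big],$$

*where $\nu=\xi\max_{S\in\mathbb U}\|\nabla_SF(x^*)\|_w\le\sqrt3\,\xi\|\varepsilon\|_w$.*

At $\lambda=0$ this is (1), with the same $\alpha$ and a smaller $\beta$ than in [1]. By continuity, whenever $\alpha<1$, it is also a contraction for some $\lambda>0$ independent of $K$.

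All five theorems are proved in the Appendix.

## IV. Example Applications

### A. Anomalous Evolving Subgraph Detection

Suppose that sensors with one step of memory report

$$y^k=\Phi_kx^{*k}+\Psi_kx^{*,k-1}+n^k,$$

where $\Psi_1=0$ and the noise entries are independent $\mathcal N(0,\sigma^2)$. Write this as $y=\Phi x^*+n$ and let $F(x)=\frac12\|y-\Phi x\|^2$. The dependency graph is a path. Assume the WRSC hypothesis of Theorem 3. Let every snapshot have degree at most $D\ge2$, and let $\mathbb A_k=\mathbb M(\mathbb G^k,5s)$.

For $S\in\mathbb A_k$ we have $\nabla_SF(x^*)=-\Phi_S^\top n$, and WRSC gives $\|\Phi_S\|^2\le2/\xi$. Counting walks around spanning trees shows that there are at most $5sND^{10s}$ such sets. Gaussian concentration and a union bound control $\max_k\varepsilon_k$. Theorem 3 then gives, with probability at least $1-\rho$,

$$\max_k\|\hat x^k-x^{*k}\|=O_\delta\Big(\sigma\sqrt{\xi\,(s\log D+\log(N/\rho))}+\zeta\max_k\|x^{*k}\|\Big).$$

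In contrast, if $S$ contains $s$ nodes from each block, then $\mathrm E\|\nabla_SF(x^*)\|^2\ge(1-\delta)\sigma^2Ks/\xi$. The dependence on the horizon thus improves from $\sqrt K$ in (1) to $\sqrt{\log K}$. If every nonzero entry of $x^*$ exceeds twice the displayed bound in magnitude, thresholding $\hat x$ at that bound recovers all $K$ supports exactly.

### B. Subgraph Detection in a Network of Networks

Let $\mathbb E^0$ be the edges between communities, with at most $D_0$ of them at any node. For node features $y$ and $\chi>0$, consider

$$F(x)=\tfrac12\|x-y\|^2+\chi\sum_{\{a,b\}\in\mathbb E^0}(x_a-x_b)^2.$$

The Hessian has spectrum in $[1,1+4\chi D_0]$. So WRSC holds at every order with $\xi=1/(1+2\chi D_0)$ and $\delta=1-\xi$. With these constants, (1) requires $\chi D_0<1/32$. The local bound (3) holds for every $\chi$, with distance measured in the graph of communities.

For any cost covered by Theorem 2, one community can also be estimated without processing all the others. Fix to zero all blocks farther than $R$ from $k$, and run GBGS on the rest. Let $x'$ and $x''$ be the restrictions of $x^*$ to the blocks within distance $R$ and $R+1$ of $k$.

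The target is now $x'$, and its noise levels are unchanged at distances less than $R$. At distance $R$ we have $\nabla_{x^j}F(x^*)=\nabla_{x^j}F(x'')$, and $x''-x'$ vanishes there. Apply WRSC to $x',x''$ on the union of $S^*$ and the sets attaining the new noise levels. It shows that the increases in these levels have $\ell_2$ norm at most $\delta\|x''-x'\|/\xi$. Therefore (3) holds for the local computation with the additional term

$$C_0\,\delta\,\gamma^{-1}e^{-\lambda R}\|x''-x'\|.$$

## V. Related Work

*a) Structured sparse optimization.* Head and tail projections, and the idea of repeating a head projection on a residual, are due to Hegde, Indyk and Schmidt [2], [4]. Chen and Zhou [3] treated nonlinear costs, and [1] extended their analysis to blocks. Our proof of Theorem 5 follows that line of argument in a weighted norm. For ordinary sparsity, larger supports are known to compensate for any condition number [5], [6]. Liu and Barber [7] showed that shrinkage does this more economically than hard thresholding. Frank–Wolfe methods with approximate graph oracles are studied in [8]. These works bound the total error or the objective value. The multipliers $c/(1+c)$ in Algorithm 2 resemble those in proximal maps of squared variational norms [9]. Local error bounds are known for convolutional sparse coding under mutual coherence assumptions [10].

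*b) Locality in optimization.* The rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the classical decay rate for inverses of banded matrices [11]. Conjugation by exponential weights goes back to Combes and Thomas [12]. Decay of sensitivity has been proved for convex network problems [13], [14], for convex streaming problems [15], and for small perturbations of regular solutions of nonlinear programs [16]. In particular, [14] obtains the same rate under linear constraints. These results rely on solutions that vary continuously with the data, whereas our feasible set is combinatorial and its projections are approximate and discontinuous. Our contribution is that the classical rate remains attainable in this setting, in nearly-linear time.

We also borrow two tools from analysis. The Fourier argument in Lemma 1 adapts a standard proof of Bernstein's inequality [17]. The passage from weighted $\ell_2$ bounds to $\ell_p$ bounds follows the extrapolation idea of Rubio de Francia [18]. The number $2\sqrt{\Delta-1}/\Delta$ is Kesten's spectral radius of the random walk on the regular tree [19].

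## VI. Conclusion and Future Work

Subgraph detection in interdependent networks admits error bounds in which distant noise is exponentially discounted. The attainable rates are exactly those with $\delta\cosh\lambda<1$, and this determines when bounds independent of the number of networks exist. The results are theoretical, and GBGS has not been evaluated experimentally. It remains open whether an efficient algorithm can approach $\lambda^*$ with a WRSC order that stays bounded as $\lambda\to\lambda^*$.

## Appendix: Proofs

### A. Theorem 1

We need one lemma about the gradient step and one about shrinkage.

**Lemma 1.** *Let $F$ be $(\xi,\delta)$-WRSC on $S$, let $x,y$ be supported in $S$, and let $w$ be $\lambda$-admissible. Put $h=\xi\nabla_SF(x)-\xi\nabla_SF(y)$. Then*

$$\|x-y-h\|_w\le\delta e^\lambda\|x-y\|_w.\tag{5}$$

*If $\lambda<\lambda^*$, then with the parameters (2),*

$$\|x-y-\tau h\|_w^2\le(1-g)\|x-y\|_w^2.\tag{6}$$

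*Proof. Step 1: a secant matrix.* On $\mathbb R^S$, the function $\phi=\frac12\|\cdot\|^2-\xi F$ has a $\delta$-Lipschitz gradient. If $\phi$ is smooth, set

$$A=\int_0^1\nabla^2\phi\big(y+s(x-y)\big)\,ds.$$

Then $A$ is symmetric, $\|A\|\le\delta$, its blocks for distinct nonadjacent $j,k$ vanish, and $x-y-h=A(x-y)$. For general $\phi$, convolve with a smooth mollifier on $\mathbb R^S$. This preserves the Lipschitz bound and the dependency graph. As the mollifier shrinks, a subsequence of the resulting matrices converges to a matrix $A$ with the same four properties.

*Step 2: conjugation.* Let $W$ be the diagonal matrix with entry $w_k$ on block $k$, and let $\ell_a=\log W_{aa}$. Then $WAW^{-1}=P+Z$, where

$$P_{ab}=A_{ab}\cosh(\ell_a-\ell_b),\qquad Z_{ab}=A_{ab}\sinh(\ell_a-\ell_b).$$

The matrix $P$ is symmetric and $Z$ is skew-symmetric. We claim that

$$\|P\|\le\delta\cosh\lambda,\qquad\|Z\|\le\delta\sinh\lambda.\tag{7}$$

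This is clear for $\lambda=0$. For $\lambda>0$, put $\omega_n=\pi n/\lambda$ and $\omega'_n=\pi(n+\frac12)/\lambda$. For $|s|\le\lambda$,

$$\cosh s=\sum_{n\in\mathbb Z}\frac{(-1)^n\sinh\lambda}{\lambda(1+\omega_n^2)}e^{\mathrm i\omega_ns},\qquad\sinh s=\sum_{n\in\mathbb Z}\frac{-\mathrm i(-1)^n\cosh\lambda}{\lambda(1+\omega_n'^2)}e^{\mathrm i\omega'_ns}.$$

These come from the Fourier series of $\cosh s$ and $e^{-\mathrm i\pi s/(2\lambda)}\sinh s$. Both functions have continuous $2\lambda$-periodic extensions and absolutely summable coefficients, so the identities hold at the endpoints too. At $s=\lambda$ every term is positive. Hence the absolute values of the coefficients sum to $\cosh\lambda$ and $\sinh\lambda$, respectively.

Whenever $A_{ab}\ne0$ we have $|\ell_a-\ell_b|\le\lambda$. So $P$ and $Z$ are sums, with these coefficients, of matrices $U_\omega AU_\omega^*$, where $U_\omega=\operatorname{diag}(e^{\mathrm i\omega\ell_a})$ is unitary. This proves (7). Adding the two bounds gives (5).

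*Step 3: the damped step.* Let $B=I-P$ and $u=W(x-y)$, so that $Wh=(B-Z)u$. By (7), $\gamma I\preceq B\preceq2I$. Therefore

$$\|(B-Z)u\|^2\le2\|Bu\|^2+2\|Zu\|^2\le\Big(4+\frac{2\delta^2\sinh^2\lambda}{\gamma}\Big)u^\top Bu=\frac{u^\top Bu}{\tau}.$$

Since $u^\top Zu=0$, it follows that

$$\|u-\tau(B-Z)u\|^2\le\|u\|^2-\tau u^\top Bu\le(1-g)\|u\|^2.\qquad∎$$

**Lemma 2.** *Let $u=\mathrm{Shrink}_k(r)$ and $\mathcal E=\langle r-u,u\rangle$. Then $\mathcal E\ge0$, and $u$ is supported in $\operatorname{supp}(r)\cap\bigcup_n\Gamma_n$. For all $S\in\mathbb M_k$ and all vectors $e$,*

$$\|(r-u)_S\|\le\frac8{c_H}\sqrt{\frac{\mathcal E}m},\tag{8}$$

$$\sum_a|e_au_a|\le\sqrt{m\mathcal E}\,\max_{S'\in\mathbb A_k}\|e_{S'}\|.\tag{9}$$

*Proof.* We have $u_a=\theta_ar_a$ with $0\le\theta_a\le c_a^m/(1+c_a^m)$. This gives the support statement and $\mathcal E\ge0$. It also gives $\theta_a\le c_a^m(1-\theta_a)$, and hence $u_a^2\le c_a^m\,u_a(r_a-u_a)$. By Cauchy–Schwarz,

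$$\sum_a|e_au_a|\le\Big(\sum_ac_a^me_a^2\Big)^{1/2}\sqrt{\mathcal E}=\Big(\sum_{n=1}^m\|e_{\Gamma_n}\|^2\Big)^{1/2}\sqrt{\mathcal E}.$$

This proves (9).

For (8), put $r^n=r/(1+c^n)$, $u^n=r-r^n$ and $h_n=\|r^{n-1}_{\Gamma_n}\|$. For $1\le i\le l\le m$ we have $1+c^i\le2(1+c^{i-1})$, so entrywise

$$\begin{aligned}\frac{c^l}{(1+c^i)(1+c^l)}&\ge\frac12\Big(\frac1{1+c^{i-1}}-\frac1{1+c^l}\Big)\\&=\frac12\sum_{n=i}^l\frac{\mathbf 1_{\Gamma_n}}{(1+c^{n-1})(2+c^{n-1})}\ge\frac14\sum_{n=i}^l\frac{\mathbf 1_{\Gamma_n}}{(1+c^{n-1})^2}.\end{aligned}$$

Multiplying by $r_a^2$ and summing over $a$ gives $\langle r^i,u^l\rangle\ge\frac14\sum_{n=i}^lh_n^2$. For $i>l$ the inner product is nonnegative. Thus

$$\mathcal E=\sum_{i,l}\mu_i\mu_l\langle r^i,u^l\rangle\ge\frac14\sum_nh_n^2\Big(\sum_{i\le n}\mu_i\Big)\Big(\sum_{l\ge n}\mu_l\Big).$$

Let $M=(m/2)(m/2+1)\ge m^2/4$. For $n\le m/2$, the first bracket is at least $n^2/(2M)=M\mu_n^2/2$, and the second is at least $1/2$. By symmetry, their product is at least $m^2\mu_n^2/16$ for every $n$. Therefore

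$$\mathcal E\ge\frac{m^2}{64}\sum_n\mu_n^2h_n^2\ge\frac m{64}\Big(\sum_n\mu_nh_n\Big)^2.$$

Finally, $|r^n|\le|r^{n-1}|$ entrywise, so the head guarantee gives

$$\|(r-u)_S\|\le\sum_n\mu_n\|r^{n-1}_S\|\le\frac1{c_H}\sum_n\mu_nh_n.$$

The last two displays prove (8). ∎

We also record a consequence of the tail guarantee. For $y\in\mathbb R^{\mathbb V^k}$ and $Q=T_k(y)$, we have $\|y-y_Q\|\le c_T\|y-y_{S_k^*}\|\le c_T\|y-x^{*k}\|$. Hence

$$\|x^{*k}_{Q^c}\|\le\|y_Q-x^{*k}\|\le(1+c_T)\|y-x^{*k}\|.\tag{10}$$

*Proof of Theorem 1.* Write $x=x^{(i)}$ and $x^+=x^{(i+1)}$. In each block, an iterate is supported in a union of $m+1$ members of $\mathbb A_k$. So WRSC holds on $S=S^*\cup\operatorname{supp}(x)\cup\operatorname{supp}(x^+)$. Put

$$a=x^+-x^*,\qquad e=\tau\xi\nabla F(x^*),\qquad v=x-x^*-\tau\xi\big(\nabla_SF(x)-\nabla_SF(x^*)\big).$$

Then $a$ is supported in $S$, and $z-x^*=v-e$ on $S$. By (6), $\|v\|_w^2\le(1-g)\|x-x^*\|_w^2$.

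Fix a block $k$ and omit its index. Let $r=z_{Q^c}$, let $u$ and $\mathcal E$ be as in Lemma 2, and put $b=\tau\xi\varepsilon_k$. Since $z-x^+=r-u$ vanishes on $Q$,

$$\|a\|^2=\langle z-x^*,a\rangle+\langle z-x^+,x^*-x^+\rangle=\langle v-e,a\rangle+\langle r-u,x^*_{Q^c}\rangle-\mathcal E.$$

By (8) and (10),

$$\langle r-u,x^*_{Q^c}\rangle\le8\sqrt{\Lambda\mathcal E/m}\,\|x-x^*\|.$$

On $Q\cup S_k^*$ the vector $e$ has norm at most $\sqrt2\,b$. Outside this set $a=u$. So (9) gives

$$|\langle e,a\rangle|\le\sqrt2\,b\|a\|+b\sqrt{m\mathcal E}.$$

Combine these bounds and use $y\sqrt{\mathcal E}-\mathcal E\le y^2/4$:

$$\begin{aligned}\|a\|^2&\le(\|v\|+\sqrt2\,b)\|a\|+\frac14\Big(b\sqrt m+8\sqrt{\Lambda/m}\,\|x-x^*\|\Big)^2\\&\le\frac12\|a\|^2+\frac12(\|v\|+\sqrt2\,b)^2+\frac m2b^2+\frac{32\Lambda}m\|x-x^*\|^2.\end{aligned}$$

Young's inequality gives $(\|v\|+\sqrt2\,b)^2\le(1+g/4)\|v\|^2+(2+8/g)b^2$. By (2), $64\Lambda/m\le g/4$. Since $g\le1/4$ and $\Lambda\ge4$, we also have

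$$m+2+\frac8g\le\frac{256\Lambda+9}g\le\frac{259\Lambda}g.$$

Restoring the block index and using $\tau=g/\gamma$, we obtain

$$\|a^k\|^2\le\Big(1+\frac g4\Big)\|v^k\|^2+\frac g4\|x^k-x^{*k}\|^2+\frac{259\Lambda g\,\xi^2}{\gamma^2}\varepsilon_k^2.$$

Multiply by $w_k^2$ and sum over $k$. The theorem follows from $(1+g/4)(1-g)+g/4\le1-g/2$ and $259\le23^2/2$. ∎

### B. Theorem 2

Iterating Theorem 1 from $x^{(0)}=0$ gives

$$\|x^{(t)}-x^*\|_w^2\le e^{-gt/2}\|x^*\|_w^2+\big(23\sqrt\Lambda\,\xi/\gamma\big)^2\|\varepsilon\|_w^2.$$

By (10), the final projection multiplies the error of each block by at most $1+c_T$. The choice of $t$ then gives

$$\|\hat x-x^*\|_w^2\le\zeta^2\|x^*\|_w^2+(C_0\xi/\gamma)^2\|\varepsilon\|_w^2\le\|f\|_w^2.$$

The weights $w_j=e^{-\lambda d(j,k)}$ are $\lambda$-admissible and have $w_k=1$, which proves (3). Each iteration uses one gradient, $m+1$ projections per block and $O(mN)$ further operations. For connected subgraphs $m=O(1/g)$, which gives the time bound. ∎

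### C. Theorem 3

For $p=2$, take $\lambda=0$. Otherwise define $q$ by $1/q=|1/2-1/p|$. By (4), we can choose $\lambda$ with $q^{-1}\log(\Delta-1)<\lambda<\lambda^*$. At most $2(\Delta-1)^r$ blocks lie at distance $r$ from a given block. So for every $j$,

$$\sum_ke^{-\lambda q\,d(j,k)}\le\Sigma:=\frac2{1-(\Delta-1)e^{-\lambda q}}.$$

For a positive vector $y\in\mathbb R^K$, define $y_k^\sharp=\max_jy_je^{-\lambda d(j,k)}$. Then $y^\sharp\ge y$, and both $y^\sharp$ and $1/y^\sharp$ are $\lambda$-admissible. Bounding the maximum of the $q$-th powers by their sum gives $\|y^\sharp\|_q\le\Sigma^{1/q}\|y\|_q$.

Let $a_k=\|\hat x^k-x^{*k}\|$. Theorem 2 gives $\|aw\|_2\le\|fw\|_2$ for all admissible $w$. We may assume $f>0$, by increasing $f$ slightly and taking a limit.

Suppose $p>2$, so that $1/2=1/p+1/q$. For positive $y$ with $\|y\|_q=1$, Hölder's inequality gives

$$\|ay\|_2\le\|ay^\sharp\|_2\le\|fy^\sharp\|_2\le\Sigma^{1/q}\|f\|_p.$$

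The supremum of the left side over such $y$ is $\|a\|_p$.

Suppose $p<2$, so that $1/p=1/2+1/q$. Scale $a$ and $f$ so that $\|f\|_p=1$, and take $y=f^{p/q}$. Then $\|y\|_q=1$ and $\|f/y\|_2=1$. Hence

$$\|a\|_p\le\|a/y^\sharp\|_2\,\|y^\sharp\|_q\le\|f/y^\sharp\|_2\,\Sigma^{1/q}\le\Sigma^{1/q}.$$

In both cases $\|a\|_p\le\Sigma^{1/q}\|f\|_p$. The definition of $f$ completes the proof. ∎

### D. Theorem 4

*Construction.* In each block $j$, mark one node that belongs to a model set, and let $e_j$ be its unit vector. Take a rooted subtree of the dependency graph with levels $L_0,\dots,L_r$ and all leaves in $L_r$. Put a positive probability distribution on the leaves, and let $\varphi_j$ be the total mass of the leaves in the subtree of $j$. Define

$$Ue_j=\sum_{l\text{ child of }j}\sqrt{\varphi_l/\varphi_j}\;e_l$$

for $j$ in the tree, and let $U$ vanish on all other coordinate vectors. The nonzero columns of $U$ are orthonormal, so $A=\frac\delta2(U+U^\top)$ has norm at most $\delta$. Therefore

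$$F(x)=\frac1{2\xi}x^\top(I-A)x$$

is convex, is WRSC of every order, and respects the dependency graph.

The vectors $\psi_n=\sum_{j\in L_n}\sqrt{\varphi_j}\,e_j$ are orthonormal. With $\psi_{-1}=\psi_{r+1}=0$, they satisfy

$$A\psi_n=\frac\delta2(\psi_{n-1}+\psi_{n+1}),\qquad 0\le n\le r.\tag{11}$$

For any $v$ in their span, $(F,v)$ is an ambiguous pair with $\xi\varepsilon_j=|\langle(I-A)v,e_j\rangle|$.

*(a)* Assume $\varepsilon\ne0$, since otherwise $v=0$ suffices. In a breadth-first tree rooted at $k$, keep the paths to the blocks with $\varepsilon_j>0$. Give these leaves the masses $\varepsilon_j^2/\|\varepsilon\|_2^2$. Let

$$v=\frac{2\xi\|\varepsilon\|_2}{\delta\sinh((r+2)\lambda^*)}\sum_{n=0}^r\sinh((n+1)\lambda^*)\,\psi_n.$$

Since $\delta\cosh\lambda^*=1$, equation (11) gives $(I-A)v=\xi\|\varepsilon\|_2\,\psi_r$. So the noise levels are the prescribed ones, and

$$\|v^k\|=\xi\|\varepsilon\|_2\frac{\sinh(2\lambda^*)}{\sinh((r+2)\lambda^*)}\ge\xi\|\varepsilon\|_2\,(1-e^{-4\lambda^*})\,e^{-\lambda^*r}.$$

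*(b) and (c).* For real $\omega$, put

$$y=\sum_{n=0}^re^{\omega n}\psi_n,\qquad v=(I-A)^{-1}y=\sum_{i\ge0}A^iy=\sum_nv_n\psi_n.$$

By (11), all coefficients of $A^iy$ in the basis $(\psi_n)$ are nonnegative. By induction on $i$, the $n$-th coefficient equals $(\delta\cosh\omega)^ie^{\omega n}$ when $i\le n\le r-i$. So for $J\le n\le r-J$,

$$v_n\ge G_Je^{\omega n},\qquad\text{where }\ G_J=\sum_{i=0}^J(\delta\cosh\omega)^i.$$

For (b), use a path, $\omega=\lambda$, and the weight $e^{-\lambda n}$ on level $n$. Then

$$\xi\|\varepsilon\|_w=\sqrt{r+1},\qquad\|v\|_w\ge G_J\sqrt{r+1-2J}.$$

For (c), use the complete $(\Delta-1)$-ary tree with equal leaf masses, and $\omega=(\frac12-\frac1p)\log(\Delta-1)$. Each $e^{\omega n}\psi_n$ has $\ell_p$ norm one, so

$$\xi\|\varepsilon\|_p=(r+1)^{1/p},\qquad\|v\|_{2,p}\ge G_J(r+1-2J)^{1/p}.$$

In both cases the hypothesis lets us choose $J$ with $G_J>C$. Taking $r$ large finishes the proof. ∎

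### E. Theorem 5

Let $r=x^{(i)}-x^*$, $y=\xi\nabla F(x^{(i)})$, $Q=\operatorname{supp}(x^{(i)})$ and $S=\Omega\cup S^*\in\mathbb U$. By (5),

$$\|(y-r)_S\|_w\le\bar\delta\|r\|_w+\nu.$$

In each block, the modified head step gives

$$\|y^k_\Omega\|^2\ge\|y^k_Q\|^2+c_H^2\|y^k_{S^*\setminus Q}\|^2\ge c_H^2\|y^k_{Q\cup S^*}\|^2.$$

Since $r$ is supported in $Q\cup S^*$, these two inequalities yield

$$\|r_\Omega\|_w\ge c_H\big((1-\bar\delta)\|r\|_w-\nu\big)-\bar\delta\|r\|_w-\nu=\bar\eta\|r\|_w-(1+c_H)\nu.$$

By Cauchy–Schwarz, $\bar\eta\|r_\Omega\|_w+\sqrt{1-\bar\eta^2}\,\|r_{\Omega^c}\|_w\le\|r\|_w$. Hence

$$\|r_{\Omega^c}\|_w\le\sqrt{1-\bar\eta^2}\,\|r\|_w+\frac{\bar\eta(1+c_H)}{\sqrt{1-\bar\eta^2}}\,\nu.\tag{12}$$

WRSC makes $F$ strongly convex on $\mathbb R^\Omega$, so $b$ exists and $\nabla_\Omega F(b)=0$. Applying (5) to $b$ and $x^*$ gives $\|(b-x^*)_\Omega\|_w\le\bar\delta\|b-x^*\|_w+\nu$. Also $(b-x^*)_{\Omega^c}=r_{\Omega^c}$. Therefore

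$$\|b-x^*\|_w\le\frac{\|r_{\Omega^c}\|_w+\nu}{1-\bar\delta}.$$

By (10), $\|x^{(i+1)}-x^*\|_w\le(1+c_T)\|b-x^*\|_w$. Substituting (12) proves the stated inequality. Finally, $\nu\le\sqrt3\,\xi\|\varepsilon\|_w$ because each block of a set in $\mathbb U$ is covered by three members of $\mathbb A_k$. ∎
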